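# With 1+ε Times the Sampling Rate, a Fixed Codebook Is Constant-Factor AoII-Optimum for Every CTMC Source No Faster Than Its Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports an irreducible $N$-state continuous-time Markov chain (CTMC) to a monitor, over a channel with exponential service rate $\mu$ and instantaneous feedback. The goal is a small average age of incorrect information (AoII) under a sampling budget. The optimum policy has $N(N-1)$ thresholds, and the usual simplification lets them depend only on the monitor's estimate. We study a different simplification. A *codebook policy* fixes a set of states, and reports a mismatch at once if the source is in this set and never otherwise. Let $\kappa=1+\sigma_{\max}/\mu$, where $\sigma_{\max}$ is the largest holding rate of the source. For every source, budget $b$ and $\varepsilon\in(0,1]$, we construct a codebook with sampling rate at most $(1+\varepsilon)b$ whose AoII is within a factor $C\kappa^3\varepsilon^{-3}$ of the optimum at budget $b$. Here $C$ is a large absolute constant, so the factor depends on $\varepsilon$ alone when $\sigma_{\max}\le\mu$. Polynomial dependence on $\kappa$ and $1/\varepsilon$ is unavoidable for codebooks. We also obtain a formula, computable with one resolvent of the generator, that gives the optimum Lagrangian cost of every source within a factor $O(\kappa)$. In contrast, estimate-only thresholds can lose a factor linear in $N$ with $\kappa\le2$, even with any fixed multiple of the budget. For the Lagrangian cost and bounded $\kappa$, this order is tight.

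## I. Introduction

The age of incorrect information (AoII) [1] is the time since a remote monitor last held the correct value of a source. We study it in the model of Cosandal, Akar and Ulukus [2]. The source is a finite CTMC, service times are exponential, obsolete packets are preempted, and the monitor holds the last value it received. A mismatch ends when a packet arrives, and also when the source returns to the held value. A delivered value therefore resets the age once on arrival, and again for free at every later return. The second benefit depends on which value was delivered, and it is the subject of this paper.

For symmetric discrete-time sources, threshold policies were derived in [1]. For general CTMCs, [2] and [3] identify an optimum policy with one threshold $\tau_{ij}$ for each source state $i$ and estimate $j$. Since these thresholds are costly to compute, those papers optimize a relaxed class with $\tau_{ij}=\tau_j$, at a cost of $O(N^4)$ per iteration. The relaxation is exact for binary and symmetric sources. It has since been carried to discrete time and general penalties [4], [5], and multi-threshold and single-threshold policies under hybrid ARQ are compared in [6]. On general sources, these works assess the simplified policies numerically. We know of no earlier bound on what the relaxation loses, and of no formula for the optimum cost of a general source.

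We show that a simple policy should keep the source state and may discard the age. A codebook $H$ is a set of states, and its policy has $\tau_{ij}=0$ for $i\in H$ and $\tau_{ij}=\infty$ otherwise. It needs no timer, and it consults the estimate only to avoid sending a duplicate. Our guarantees involve the source only through $\kappa=1+\sigma_{\max}/\mu$, the largest mean number of samples needed to deliver a value.

There are three contributions.

1) For every irreducible source, some codebook uses at most $1+\varepsilon$ times the budget and has AoII within a factor $O(\kappa^3\varepsilon^{-3})$ of the best causal policy. It is found by logarithmically many runs of an $O(N^3)$ procedure. Factors of order $\varepsilon^{-2}$ and $\sqrt\kappa$ can be necessary.

2) An explicit formula gives the optimum Lagrangian cost of every source within a factor $O(\kappa)$. No reversibility or mixing assumption is needed.

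3) For bounded $\kappa$, the worst-case loss of the relaxation of [2] in Lagrangian cost is of order exactly $N$.

The absolute constants are large and have not been optimized. The results say which features of a policy matter, and are not meant as sharp numerical estimates.

Codebook policies are a finite-state analog of Lebesgue sampling [7]. Choosing the cheapest representative of each cluster is an idea from facility location [8], [9]. Representative states of Markov chains appear in metastability [10], in milestoning [11], and as roots of random forests [12]. The proofs below use no theorem from these works. Their main ingredient is Lemma 2: two states that are both reliably revisited either lead to each other quickly or hardly communicate.

## II. System Model

Let $X(t)$ be an irreducible CTMC on $\mathcal N=\{1,\dots,N\}$, $N\ge2$, with generator $Q$, holding rates $\sigma_i=-q_{ii}$ and stationary law $\pi$. The estimate $\hat X(t)$ is the last delivered value, and $\mathrm{AoII}(t)$ is the time since $X=\hat X$ last held. We take $\hat X(0)=X(0)\sim\pi$.

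Taking a sample starts a transmission of the present state. The packet is preempted if the source moves, and the sensor may also preempt it voluntarily. We represent service by an independent Poisson process of rate $\mu<\infty$, whose points are called *ticks*. A packet in service at a tick is delivered, and the sensor learns this at once. A packet carrying $j$ is thus delivered with conditional probability at most $1/c_j$, with equality in the absence of voluntary preemption, where
$$c_j=1+\sigma_j/\mu,\qquad \kappa=\max_j c_j .$$

A policy $\phi$ is any causal, possibly randomized rule. If it takes $n(T)$ samples in $[0,T]$, put
$$A^\phi=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\mathrm{AoII}(t)\,dt,\qquad R^\phi=\limsup_{T\to\infty}\frac{\mathbb E\,n(T)}T .$$
The constrained and Lagrangian optima are
$$A^*(b)=\inf\{A^\phi:R^\phi\le b\},\qquad J^*(\lambda)=\inf_\phi\,(A^\phi+\lambda R^\phi).$$
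The policy of a nonempty codebook $H\subseteq\mathcal N$ transmits exactly when $X(t)\in H$ and $X(t)\ne\hat X(t)$. Its averages are denoted by $A_H$ and $R_H$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $Q$, $\mu$, $b>0$ and $\varepsilon\in(0,1]$, some codebook $H$ satisfies*
$$R_H\le(1+\varepsilon)\,b,\qquad A_H\le C\kappa^3\varepsilon^{-3}A^*(b).$$
*It can be found by $O\big(1+\log^+\frac{\kappa\mu^2A^*(b)}{\varepsilon b}\big)$ runs of a procedure with $O(N^3)$ arithmetic operations.*

For $\gamma>0$, let $P=\gamma(\gamma I-Q)^{-1}$ and define
$$d(i,j)=1-\frac{P_{ij}}{P_{jj}},\qquad a_j=1-\frac{(P^2)_{jj}}{P_{jj}},\qquad \Psi(\gamma)=\frac1\gamma\sum_i\pi_i\min_j\,[\,d(i,j)+a_j\,].$$
These quantities have a simple meaning. Cut time into independent $\mathrm{Exp}(\gamma)$ windows. Then $d(i,j)$ is the probability that the source, started at $i$, misses $j$ in the first window. Also, $a_j$ is the probability that the source, started at $j$, misses $j$ in the second window.

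**Theorem 2.** *For every $Q$, $\mu$ and $\lambda\ge0$, let $\gamma=\min\{\mu,(2\lambda)^{-1/2}\}$. A codebook $H$ computable in $O(N^3)$ arithmetic operations satisfies*
$$\tfrac13\Psi(\gamma)\le J^*(\lambda)\le A_H+\lambda R_H\le340\,\kappa\,\Psi(\gamma).$$

**Remark 1.** If the symmetries of $Q$ act transitively on $\mathcal N$, then $a_j=1-\operatorname{tr}P^2/\operatorname{tr}P$ for every $j$. In terms of the eigenvalues $\nu_k$ of $-Q$,
$$\Psi(\gamma)=\frac{\sum_k\nu_k(\gamma+\nu_k)^{-2}}{\sum_k\gamma(\gamma+\nu_k)^{-1}} .$$
For such sources the spectrum determines $J^*(\lambda)$ within a factor $O(\kappa)$.

## III. Codebook Policies

Let $T_S=\inf\{t\ge0:X(t)\in S\}$, and put
$$d_\beta(i,S)=1-\mathbb E_ie^{-\beta T_S},\qquad B_\beta(S)=\sum_i\pi_id_\beta(i,S),$$
with $d_\beta(i,\varnothing)=1$. We write $d=d_\gamma$ and $h=1-d$. This agrees with Section II, by Appendix A. The same quantity for the time-reversed chain is $d^*_\beta$.

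Two statistics of the source describe a codebook. The first is the mean hitting time $M(H)=\mathbb E_\pi T_H$. For the second, list the visits of the source to $H$ in order, and call a maximal block of consecutive visits to $k$ a *run* of $k$. Runs of $k$ occur at rate
$$r_k(H)=\pi_k\sum_{x\ne k}q_{kx}\,\mathbb P_x(T_{H\setminus\{k\}}<T_k).$$
For weights $w_j\ge1$, put
$$r^w(H)=\sum_{k\in H}w_kr_k(H),\qquad F^w=\sum_i\pi_i\min_j\,[\,d(i,j)+w_ja_j\,].$$
We use the weights $w\equiv1$ and $w=c$. Note that $F^1=\gamma\Psi(\gamma)$.

> **Algorithm 1: Codebook construction**
>
> **Input:** rates $0<\beta\le\gamma$, a level $0<\delta\le1/25$, and weights $w$.
>
> **Step 1 (resolvent).** Compute $d(i,j)$ and $a_j$.
>
> **Step 2 (hubs).** Call $j$ *deep* if $w_ja_j\le\delta$. Put deep states $j,k$ in the same *well* if $d(j,k)\le1/5$. In each well choose a state with the smallest $w_ja_j$, called its *hub*. Let $H_0$ be the set of hubs, which may be empty.
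>
> **Step 3 (completion).** Start from $H=H_0$. While some $j$ has $d_\beta(j,H)\,d_\beta^*(j,H)\ge1/4$, add one such $j$ to $H$.

The analysis rests on four lemmas, proved in Appendices B–D. The first applies to every policy. For a horizon $T$, define:

- $m_{ij}$, the expected fraction of $[0,T]$ with $(X,\hat X)=(i,j)$, and $m_j=\sum_im_{ij}$;
- $A_j$, the expected AoII area accumulated while $\hat X=j$, divided by $T$;
- $D_j$, the expected number of deliveries that change the estimate to $j$, divided by $T$.

Then $\sum_jm_{ij}=\pi_i$ and $\sum_jc_jD_j\le\mathbb E\,n(T)/T$.

**Lemma 1 (converse).** *For every policy and every $\gamma>0$, up to additive terms $O(1/T)$,*
$$\sum_{i,j}m_{ij}d(i,j)\le\sum_j\Big(\gamma A_j+\frac{D_j}{2\gamma}\Big),\tag{1}$$
$$m_ja_j\le2\gamma A_j+\frac{D_j}\gamma\quad\text{for each }j.\tag{2}$$
*If $\gamma=\mu$, both inequalities hold with the terms in $D_j$ deleted.*

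**Lemma 2 (wells).** *Two distinct deep states $j,k$ are either near, with $d(j,k),d(k,j)\le5\max\{a_j,a_k\}$, or far, with $h(j,k),h(k,j)\le5\delta$. The wells partition the deep states. Moreover,*
$$d(i,H_0)\le\delta^{-1}[\,d(i,j)+w_ja_j\,]\quad\text{for all }i,j,\tag{3}$$
$$r^w(H_0)+\delta\gamma B_\gamma(H_0)\le\frac\gamma{1-7\delta}\sum_i\pi_i\min_j\,[(1+7\delta)w_ja_j+3\delta\,d(i,j)].\tag{4}$$

Since $\beta\le\gamma$ and $\delta\le1/25$, these imply
$$B_\beta(H_0)\le B_\gamma(H_0)\le F^w/\delta,\qquad r^w(H_0)+\delta\gamma B_\gamma(H_0)\le2\gamma F^w.\tag{5}$$

**Lemma 3 (completion).** *Algorithm 1 takes $O(N^3)$ operations and returns a nonempty $H$ with*
$$M(H)\le\frac4\beta B_\beta(H),\qquad r^w(H)\le r^w(H_0)+8\beta\,(\max_jw_j)\,[B_\beta(H_0)-B_\beta(H)].$$

**Lemma 4 (channel).** *Every codebook satisfies $R_H\le r^c(H)$ and $A_H\le2\kappa\,[M(H)+r^1(H)/\mu^2]$.*

A minimum over $j$ is at most the average over $j$ with weights $m_{ij}/\pi_i$. Lemma 1 therefore gives, for every policy $\phi$ and both choices of weights,
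$$\frac{F^w}\gamma\le3(\max_jw_j)\,A^\phi+\frac{3R^\phi}{2\gamma^2},\tag{6}$$
and the last term may be deleted when $\gamma=\mu$.

**Proof of Theorem 2.** The lower bound is (6) with $w\equiv1$. For the upper bound, run Algorithm 1 with $w\equiv1$, $\delta=1/25$ and $\beta=2\gamma/3$. We have $\lambda\le1/(2\gamma^2)$, $\gamma\le\mu$ and $r^c\le\kappa r^1$. Lemmas 4 and 3 give
$$A_H+\lambda R_H\le\kappa\Big[2M(H)+\frac{5r^1(H)}{2\gamma^2}\Big]\le\frac\kappa\gamma\Big[12B_\beta(H)+\frac{5r^1(H_0)}{2\gamma}+\frac{40}3\big(B_\beta(H_0)-B_\beta(H)\big)\Big].$$
By (5), the last bracket is at most $(5+\frac{40}3\cdot25)F^1\le340F^1$. ∎

**Proof of Theorem 1.** Write $A^*=A^*(b)$. For $\gamma\le\mu$, let $H_\gamma$ be the output of Algorithm 1 with $w=c$, $\delta=\varepsilon/26$ and $\beta=\delta\gamma/(8\kappa)$. Lemma 3 gives
$$r^c(H_\gamma)\le r^c(H_0)+\delta\gamma B_\gamma(H_0).\tag{7}$$
Take any policy with $R^\phi\le b$. Bound the minimum in (4) by its average under $m_{ij}$, and apply (1) and (2). Letting $T\to\infty$ and taking the infimum over $\phi$,
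$$r^c(H_\gamma)\le\frac{(1+9\delta)\,b+3\kappa\gamma^2A^*}{1-7\delta}.$$
If $\kappa\gamma^2A^*\le\delta b$, this is at most $b(1+12\delta)/(1-7\delta)\le(1+\varepsilon)b$.

Try $\gamma=\mu,\mu/2,\mu/4,\dots$ and stop when $r^c(H_\gamma)\le(1+\varepsilon)b$. Each test needs one linear system, for the hitting distribution of $H_\gamma$. The number of trials is as claimed, and Lemma 4 gives the rate bound.

At termination, either $\gamma=\mu$ or $4\kappa\gamma^2A^*>\delta b$. In both cases (6) gives $F^c/\gamma\le7\kappa A^*/\delta$. By Lemma 3, (5) and (7),
$$M(H_\gamma)\le\frac{32\kappa F^c}{\delta^2\gamma},\qquad r^1(H_\gamma)\le2\gamma F^c .$$
Lemma 4 now yields
$$A_{H_\gamma}\le65\kappa^2\delta^{-2}F^c/\gamma\le455\,\kappa^3\delta^{-3}A^*.$$
Thus $C=455\cdot26^3$ suffices. ∎

**Remark 2.** The quantities $M(H)$, $r^1(H)$ and $\kappa$ are unchanged by time reversal. The proof of Theorem 2 therefore shows that reversing the source changes $J^*(\lambda)$ by a factor of at most $1020\kappa$.

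## IV. Relaxed System

A *relaxed policy* [2] has thresholds $\tau_j\in[0,\infty]$. It transmits whenever $X\ne\hat X$ and $\mathrm{AoII}\ge\tau_{\hat X}$. Let $J^{\rm rel}(\lambda)$ be the infimum of $A^\phi+\lambda R^\phi$ over this class.

**Theorem 3.**

*(a) For every $Q$, $\mu$ and $\lambda\ge0$, we have $J^{\rm rel}(\lambda)\le5250\,\kappa N\,J^*(\lambda)$.*

*(b) Let $n\ge3$ and $K\ge1$. There are a reversible source with $N=4n+2$ states, a channel with $\kappa\le2$, a budget $b$, and a two-state codebook with $R_H\le b$, such that every relaxed policy with $R^\phi\le Kb$ has $A^\phi\ge\frac{n-2}9A_H$.*

Taking $K=n$ and $\lambda=A_H/b$ in (b) gives $J^{\rm rel}(\lambda)\ge\frac{n-2}{18}J^*(\lambda)$. Hence the order $N$ in (a) cannot be improved.

**Proof.** Part (a) is proved in Appendix E. For (b), let $\mu=2$. The source has two identical halves, each consisting of a center and $n$ pairs of *outer* states. Its rates are:

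- $1/(2n)$ from a center to each outer state of its half;
- $\eta$ from an outer state to its center;
- $1/2$ between the two states of a pair, in each direction;
- $\zeta$ between the two centers, in each direction.

Fix $\eta=(n-2)/(240Kn)$. We let $\zeta\to0$, and $o(1)$ refers to this limit. Each center has stationary mass $\pi_o=\eta/(2+2\eta)$. Let $H$ consist of the two centers, and let $b=4\pi_o\zeta$. Then $M(H)\le1/\eta$ and $r^1(H)=2\pi_o\zeta$. Lemma 4 gives $R_H\le b$ and $A_H\le4/\eta+o(1)$.

*A relaxed policy rarely delivers a center.* Consider an excursion of the source from any state. Let $y(s)$ be the probability that it is still in progress at age $s$ and is at a center. Define $z(s)$ likewise for outer states. Then
$$y'\le\eta z-y,\qquad z'\ge-(\eta+\tfrac12)z,\qquad y(0)\le3\eta z(0).$$
Since $\eta\le1/6$, it follows that $(y-3\eta z)'\le-(y-3\eta z)$. Hence $y\le3\eta z$ at every age. Under a relaxed policy, the delivery hazard during a mismatch does not depend on the source state. So centers are delivered at rate at most $3\eta R^\phi\le3\eta Kb$.

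*Holding a center is then costly.* Apply (2) to a center $j$, with $\gamma^2=\pi_o\zeta\eta/n$. An excursion that starts by jumping to the other center lasts at least an $\mathrm{Exp}(\zeta)$ time. By (A6) below,
$$\frac{a_j}\gamma\ge\frac{\pi_o\zeta}{\gamma^2}\Big(\frac\gamma{\gamma+\zeta}\Big)^2=(1-o(1))\frac n\eta .$$
The terms $D_j/\gamma^2$ of the two centers sum to at most $3\eta Kb/\gamma^2=12Kn$, as $T\to\infty$.

*Holding an outer state is costly.* For an outer state $j$, first set $\zeta=0$. As $\gamma\to0$, the ratio $a_j/\gamma$ tends to the stationary mean hitting time of $j$ in its half. With probability at least $1-1/n$, the source starts outside the pair of $j$. It must then pass through the center, after which it visits on average $n-1$ other pairs first, each for a mean time $1/\eta$. The limit is therefore at least $(n-1)^2/(n\eta)>(n-2)/\eta$. By continuity in $\zeta$, there is a fixed $\gamma$ with $a_j/\gamma\ge(n-2)/\eta$ for all small $\zeta$. For this $\gamma$, the terms $D_j/\gamma^2$ are $o(1)$, because $b\to0$.

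Divide each instance of (2) by its own $\gamma$, and sum over $j$. This gives, uniformly over relaxed policies with $R^\phi\le Kb$,
$$2A^\phi\ge\frac{n-2}\eta-12Kn-o(1)=0.95\,\frac{n-2}\eta-o(1).$$
Since $0.95/8>1/9$, the claim follows for small $\zeta$. ∎

## V. Examples

Two examples show that neither $\varepsilon$ nor $\kappa$ can be removed from Theorem 1.

**Proposition 1.**

*(a) For each $\varepsilon\in(0,1]$, there is an instance with $\kappa\le2$ in which every codebook with $R_H\le(1+\varepsilon)b$ has $A_H\ge A^*(b)/(6\varepsilon^2)$.*

*(b) There are instances with arbitrarily large $\kappa$ in which every codebook, whatever its sampling rate, has $A_H=\Omega(\sqrt\kappa)\,A^*(b)$.*

**Proof.** (a) Take a binary source with unit rates and $\mu=1/\varepsilon$. Let $R_0$ be the sampling rate of the full codebook, and let $b=e^{-\varepsilon}R_0$. Compared with the full codebook, the single threshold $\varepsilon$ multiplies the mean number of samples per mismatch by $e^{-\varepsilon}$ and lengthens the mismatches. So it is feasible. Its mean AoII area per mismatch is at most $\varepsilon^2+2/\mu^2$, and in-sync periods have mean one. Hence $A^*(b)\le3\varepsilon^2$. Since $(1+\varepsilon)b<R_0$, only singleton codebooks meet the enlarged budget, and they have $A_H=1/2$.

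(b) Let $\mu=1$ and $0<\rho\le1/2$. Take two stars with $n$ leaves each. A leaf jumps to its center at rate $1/\rho$. A center jumps to a uniformly chosen leaf of its star at rate $\rho^{-2}$, and *switches* to the other center at rate $\rho$. The source is reversible, $\kappa\le2\rho^{-2}$, and the centers have total mass $\rho/(1+\rho)$.

Consider the policy that transmits during a mismatch unless the estimate is the center of the current star. If the estimate is that center, the mean residual mismatch time is at most $\rho$. Otherwise it is at most one. The second case requires that no tick has occurred at the center since the last switch, which has probability $\rho/(1+\rho)$. Thus $A^*(b)\le2\rho$, where $b$ is the sampling rate of this policy.

Now take any codebook $H$. Let $x$ be the larger, over the two stars, of the fraction of leaves that lie in $H$.

Suppose $x\ge\rho$. Ticks at leaves in $H$ occur at rate at least $x/3$. After such a tick, the expected time spent in $H$ during the next $1/x$ time units is at most $\rho+\rho/x+1<3$. The three terms count the present leaf, the centers, and later leaves. By Jensen's inequality, no tick occurs in $H$ during this time with probability at least $e^{-3}$. So the estimate is a leaf for a fraction at least $e^{-3}/3$ of the time. For $\gamma=\mu$, a leaf has $a_j\to1/(1+\rho)$ as $n\to\infty$. Hence (2), without $D_j$, gives $A_H\ge e^{-3}/12$ for large $n$.

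Suppose $x<\rho$. Switches occur at rate at least $\rho^2/2$. Seen from a switch, the past and the future are independent copies of the source started at centers. In one star started at its center, the expected time at the center during $[0,1/\rho]$ is at most $1+\rho^2$. The expected time at leaves in $H$ is at most one. By Jensen's inequality, each side has no switch and no tick in $H$ for $1/\rho$ time units with probability at least $e^{-(1+\rho)(1+\rho^2)-1}\ge e^{-3}$. When this happens on both sides, the estimate is wrong throughout one side, giving area at least $1/(2\rho^2)$. Each instant is counted at most twice, so $A_H\ge e^{-6}/8$. ∎

## VI. Conclusions

For bounded $\kappa$ and any fixed slack in the budget, a suitable set of states to report is enough to come within a constant factor of the optimum AoII. Estimate-only thresholds cannot choose the value they deliver, and lose a factor of order $N$ in the worst case.

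Three questions remain open. The best exponent of $1/\varepsilon$ lies between 2 and 3. We do not know whether finite thresholds that depend only on the source state remove the budget slack. We also do not know of an equally simple policy whose guarantee is uniform in $\kappa$.

## Appendix A: Hitting Probabilities and Excursions

Let $e_1,e_2$ be independent $\mathrm{Exp}(\gamma)$ variables, independent of the source. Then $P_{ij}=\mathbb P_i(X(e_1)=j)$ and $h(i,S)=\mathbb P_i(T_S\le e_1)$. Put $p(x)=1-(1+x)e^{-x}$, and define
$$d_2(i,S)=\mathbb P_i(T_S>e_1+e_2)=\mathbb E_i\,p(\gamma T_S),\qquad \ell(i,j)=\sum_xP_{ix}\,d(x,j).$$
Thus $\ell(i,j)$ is the probability of missing $j$ during $[e_1,e_1+e_2]$. The strong Markov property and memorylessness give
$$d(i,S)\le d(i,j)+d(j,S),\tag{A1}$$
$$P_{ix}\ge\mathbb E_i\big[e^{-\gamma T_S}P_{X(T_S),x}\big].\tag{A2}$$
Equality holds in (A2) for $S=\{x\}$. Hence $h(i,j)=P_{ij}/P_{jj}$ and $\ell(j,j)=a_j$. Splitting on whether $T_j\le e_1$ gives
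$$\ell(i,j)=d_2(i,j)+h(i,j)a_j\le d(i,j)+a_j.\tag{A3}$$
Comparing derivatives shows that $p(x)\ge(1-e^{-x})^2/2$. By Jensen's inequality,
$$d_2(i,S)\ge d(i,S)^2/2.\tag{A4}$$

Let $G_j$ be the length of an excursion from $j$, measured from leaving $j$ until returning. Row $j$ of $(\gamma I-Q)\ell(\cdot,j)=\gamma d(\cdot,j)$, together with (A3), reads
$$a_j\big(\gamma+\sigma_j\mathbb E[1-e^{-\gamma G_j}]\big)=\sigma_j\mathbb E\,p(\gamma G_j).\tag{A5}$$
The $(j,j)$ entry of $(\gamma I-Q)P=\gamma I$ shows that the factor in parentheses equals $\gamma/P_{jj}$. Also, $\pi_j/P_{jj}=\sum_i\pi_ih(i,j)\le1$. Therefore
$$\pi_j\sigma_j\mathbb E\,p(\gamma G_j)=\frac{\gamma\pi_ja_j}{P_{jj}}=\gamma a_j\sum_i\pi_ih(i,j)\le\gamma a_j.\tag{A6}$$

## Appendix B: Proof of Lemma 1

Every mismatch begins when the source leaves the current estimate. Consider the excursions from $j$ that begin in $[0,T]$ while $\hat X=j$. For each, let $G$ be its full length, and let $L\le G$ be the length of the mismatch it starts, truncated at $T$. Write $\langle\cdot\rangle$ for the expected sum over these excursions, divided by $T$. Then
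$$m_j=m_{jj}+\langle L\rangle,\qquad A_j=\langle L^2/2\rangle,\qquad \langle f(G)\rangle=m_{jj}\sigma_j\mathbb Ef(G_j).$$
Each period with $\hat X=j$ contains at most one excursion with $L<G$. So $\langle\mathbf 1\{L<G\}\rangle\le D_j+1/T$.

By the Markov property,
$$\sum_im_{ij}d(i,j)=\Big\langle\int_0^L\big(1-e^{-\gamma(G-s)}\big)\,ds\Big\rangle .$$
If $L=G$, the integral is at most $\gamma L^2/2$. Otherwise it is at most $L\le\gamma L^2/2+1/(2\gamma)$. This proves (1).

Multiplying (A5) by $m_{jj}$ gives $\gamma a_jm_{jj}=\langle p(\gamma G)-a_j(1-e^{-\gamma G})\rangle$. Since $L\le G$ and $a_j\le1$,
$$\gamma a_jm_j\le\langle p(\gamma G)\rangle+\langle\gamma L-1+e^{-\gamma L}\rangle\le\langle p(\gamma G)\rangle+\gamma^2A_j.\tag{B1}$$
Now $p(\gamma G)\le\gamma^2L^2/2+\mathbf 1\{L<G\}$, which proves (2).

Finally, let $\gamma=\mu$. Let $V(t)$ be the time from $t$ until the next tick or visit to $\hat X(t)$. Its conditional mean is $d(X(t),\hat X(t))/\mu$, and no mismatch in progress at $t$ ends before $t+V(t)$. Hence
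$$\int_0^T\min\{V(t),T-t\}\,dt\le\int_0^T\mathrm{AoII}(t)\,dt .$$
Removing the truncation adds at most $\mu^{-2}$ in expectation. This gives (1) without $D_j$.

Let $Y$ be the time from the start of an excursion to the next tick. Then $\langle p(\mu G)\rangle=\mu^2\langle(G\wedge Y)^2/2\rangle$. We have $G\wedge Y\le L$, except possibly for an excursion in progress at $T$. In that exceptional case, $Y$ is at most the length of the tick-free interval containing $T$, whose second moment is bounded. So $\langle p(\mu G)\rangle\le\mu^2A_j+O(1/T)$, and (B1) gives (2) without $D_j$. ∎

## Appendix C: Proof of Lemma 2

Write $\bar a_j=w_ja_j\ge a_j$.

*The dichotomy.* Label two distinct deep states so that $u=d(j,k)\le v=d(k,j)$. By (A2), (A3) and (A4),
$$a_j\ge(1-u)\,\ell(k,j)\ge(1-u)\big[v^2/2+(1-v)a_j\big].$$
Since $1-(1-u)(1-v)\le2v$ and $v>0$, this gives
$$v(1-u)\le4a_j\le4/25 .$$
In particular $u(1-u)\le4/25$, so $u\le1/5$ or $u\ge4/5$. In the first case $v\le5a_j$, and the states are near. In the second case $1-u\le5\delta$, and they are far. Near states are at distance at most $1/5$, and far states at distance at least $4/5$. By (A1), nearness is transitive.

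*Proof of (3).* If $j$ is deep with hub $k$, then $a_k\le\bar a_k\le\bar a_j$. Hence
$$d(i,H_0)\le d(i,j)+5\bar a_j.\tag{C1}$$
If $j$ is not deep, then $d(i,H_0)\le1<\bar a_j/\delta$. This proves (3).

*Separation.* Let $j,k$ be far. From any state $x$, both are visited before $e_1$ with probability at most $5\delta$. So
$$h(x,j)\le d(x,k)+5\delta.\tag{C2}$$
Averaging over $x\sim P_{k\cdot}$, and then using (A3), gives
$$\ell(k,j)\ge1-6\delta,\qquad d_2(k,j)\ge1-6\delta-5\delta^2\ge1-7\delta.\tag{C3}$$
For a deep state $j$, let $K_j$ be the set of hubs outside its well. By (A2), (C3) and (A3),
$$(1-6\delta)\,h(i,K_j)\le\ell(i,j)\le d(i,j)+a_j.\tag{C4}$$
In particular, from any hub, another hub is reached before $e_1$ with probability at most $\delta/(1-6\delta)$. Apply this at each newly visited hub. For every $K\subseteq H_0$, the expected number of members of $K$ visited before $e_1$ satisfies
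$$\sum_{k\in K}h(i,k)\le\frac{1-6\delta}{1-7\delta}\,h(i,K).\tag{C5}$$

*Proof of (4).* Excursions from a hub $k$ that reach another hub occur at rate $r_k(H_0)$. Applying (C3) from that other hub gives $\pi_k\sigma_k\mathbb E\,p(\gamma G_k)\ge(1-7\delta)r_k(H_0)$. By (A6),
$$r^w(H_0)\le\frac\gamma{1-7\delta}\sum_i\pi_is(i),\qquad s(i)=\sum_{k\in H_0}h(i,k)\bar a_k .$$
It remains to show that, for all $i,j$,
$$s(i)+\delta\,d(i,H_0)\le(1+7\delta)\bar a_j+3\delta\,d(i,j).$$
If $j$ is deep, its own hub contributes at most $\bar a_j$ to $s(i)$. By (C4) and (C5), the other hubs contribute at most $2\delta[d(i,j)+\bar a_j]$. Adding $\delta$ times (C1) gives the claim. If $j$ is not deep, (C5) bounds the left side by
$$\delta(1+2\delta)\,h(i,H_0)+\delta\,d(i,H_0)\le\delta(1+2\delta)\le(1+2\delta)\bar a_j .\qquad∎$$

## Appendix D: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** The output is nonempty, since every state passes the test in Step 3 when $H=\varnothing$. For the current $H$, let
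$$\Gamma(i,j)=\mathbb E_i\int_0^{T_H}e^{-\beta t}\,\mathbf 1\{X(t)=j\}\,dt .$$
Time reversal gives $\sum_i\pi_i\Gamma(i,j)=\pi_jd_\beta^*(j,H)/\beta$. Adding $j$ to $H$ lowers $d_\beta(i,H)$ by $d_\beta(j,H)\Gamma(i,j)/\Gamma(j,j)$. It therefore lowers $B_\beta(H)$ by
$$\frac{\pi_j\,d_\beta(j,H)\,d^*_\beta(j,H)}{\beta\,\Gamma(j,j)}\ge\frac{r_j(H\cup\{j\})}{4\beta}.$$
Here we used that $\pi_j/r_j(H\cup\{j\})$ is the undiscounted version of $\Gamma(j,j)$, and so is at least $\Gamma(j,j)$. Each new run of $j$ splits at most one old run in two. Thus $r^w$ increases by at most $2(\max_kw_k)\,r_j(H\cup\{j\})$. Summing over the additions proves the bound on $r^w(H)$.

Now take the final $H$, and let $U=\{i:d_\beta(i,H)\le1/2\}$. Outside $U$ we have $d^*_\beta<1/2<d_\beta$. Let $u(i)$ be the expected time spent in $U$ before $T_H$, starting from $i$. Restarting at an independent $\mathrm{Exp}(\beta)$ time gives
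$$u(i)\le d_\beta(i,H)\,(1/\beta+\max u).$$
The maximum of $u$ is attained in $U$. Hence $\max u\le1/\beta$ and $u(i)\le2d_\beta(i,H)/\beta$. In the same way, the expected time $u^*(i)$ spent outside $U$ by the reversed chain before it hits $H$ is at most $2d^*_\beta(i,H)/\beta$.

A *gap* is a maximal time interval spent outside $H$. Split its length as $g=g_1+g_2$, the times inside and outside $U$. Let $\langle\cdot\rangle$ denote stationary sums per unit time. Then
$$M(H)=\langle g^2/2\rangle\le\langle g_1^2\rangle+\langle g_2^2\rangle=2\sum_{i\in U}\pi_iu(i)+2\sum_{i\notin U}\pi_iu^*(i)\le\frac4\beta B_\beta(H).$$

For the operation count, $\Gamma$ is the inverse of $\beta I-Q$ restricted to the complement of $H$. It is updated in $O(N^2)$ operations per addition. Its row sums and $\pi$-weighted column sums give $d_\beta$ and $d_\beta^*$. Steps 1 and 2 also take $O(N^3)$ operations. ∎

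**Proof of Lemma 4.** A run of $k$ contains at most one delivery, and the policy uses on average $c_k$ samples per delivery of $k$. This proves $R_H\le r^c(H)$.

After the first tick in $H$, the estimate equals the source state at the most recent tick in $H$. We may therefore work with the stationary version of this process. A mismatch interval consists of whole gaps, of total length $L_1$, and of time spent in $H$, of total length $L_2$.

Condition on the jump chain and on the holding times outside $H$. This fixes the successive gap lengths $g_n$. Each stay in $H$ between two gaps contains a tick with probability at least $1/\kappa$, independently of the other stays. So gaps $n$ and $n'$ lie in one mismatch interval with probability at most $(1-1/\kappa)^{|n-n'|}$. Using $2g_ng_{n'}\le g_n^2+g_{n'}^2$, we obtain
$$\langle L_1^2/2\rangle\le(2\kappa-1)\,M(H).$$
At any time, the mean remaining part of $L_2$ is at most $1/\mu$. Also, $\mu\,\mathbb P(X\in H,\,X\ne\hat X)$ is the delivery rate, which is at most $r^1(H)$. Hence $\langle L_2^2/2\rangle\le r^1(H)/\mu^2$. The lemma follows from $(L_1+L_2)^2\le2\kappa\,[L_1^2/(2\kappa-1)+L_2^2]$. ∎

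## Appendix E: Proof of Theorem 3(a)

Take $\gamma$ as in Theorem 2, with $w\equiv1$ and $\delta=1/25$. Let $f(i)=\min_j[d(i,j)+a_j]$ and $\tilde f=Pf$. Call $j$ *patient* if $a_j\le100N\tilde f(j)$, and *impatient* otherwise.

*Step 1: for a hub $k$, the law $P_{k\cdot}$ gives mass at least $1/2$ to patient states.* Let $V=\{i:d(i,k)\le4a_k\}$. By Markov's inequality, $V$ has mass at least $3/4$.

For $i\in V$ we have $f(i)\ge a_k$. Indeed, $a_j\ge a_k$ unless $j$ is a deep state of another well, and in that case (C2) gives $d(i,j)\ge1-9\delta\ge a_k$. By (A2), every $i\in V$ satisfies
$$\tilde f(i)\ge h(i,k)\tilde f(k)\ge(1-4\delta)\tfrac34a_k\ge a_k/2 .$$
The measure $P_{i\cdot}-h(i,k)P_{k\cdot}$ is nonnegative and has mass $d(i,k)$. So $P_{ii}-P_{ki}\le d(i,k)$. If also $P_{ki}\ge1/(4N)$, then $P_{ii}\ge1/(4N)$, and $d(k,i)=(P_{ii}-P_{ki})/P_{ii}\le16Na_k$. By (A1) and (A3),
$$a_i\le\ell(i,k)+d(k,i)\le21Na_k\le42N\tilde f(i).$$
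Such an $i$ is patient. The states with $P_{ki}<1/(4N)$ have mass at most $1/4$, which completes the step.

*Step 2: for an impatient $j$, the law $P_{j\cdot}$ gives mass at least $1/4$ to patient states.* Here $\tilde f(j)<1/200$. By (A4) and (3),
$$\tfrac12d(j,H_0)^2\le d_2(j,H_0)\le\sum_xP_{jx}d(x,H_0)\le25\tilde f(j)<\tfrac18 .$$
Thus $h(j,H_0)>1/2$. The claim follows from (A2) and Step 1.

*Step 3: random thresholds.* At each synchronization, draw a fresh threshold. For an impatient estimate, it is $0$ with probability $\gamma/\mu$ and $\mathrm{Exp}(\gamma)$ otherwise. For a patient estimate, add an independent $\mathrm{Exp}(\gamma)$ variable to this. Let $Z$ be the threshold plus the time to the following tick. A Laplace transform shows that $Z$ is distributed as $e_1$ in the first case and as $e_1+e_2$ in the second. An excursion of length $G$ is cut by a delivery exactly when $Z<G$.

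All thresholds are finite, so the chain embedded at synchronizations is irreducible. Let $m_{ij}$ now denote the stationary probabilities, and put $\omega_j=m_{jj}/P_{jj}$. Decomposing $P_{ji}$ into excursions from $j$, and using $\mathbb P(Z>t)\ge e^{-\gamma t}$, gives $m_{ij}\ge\omega_jP_{ji}$. Equality holds if $j$ is impatient. Hence
$$\sum_j\omega_j\tilde f(j)\le\sum_i\pi_if(i)=F^1 .$$
By (A6), a patient estimate $j$ is replaced at rate $m_{jj}\sigma_j\mathbb E\,p(\gamma G_j)=\gamma\omega_ja_j$. So patient estimates are replaced at total rate at most $100N\gamma F^1$.

An impatient estimate $j$ is replaced by $i\ne j$ at rate $\gamma\omega_jP_{ji}$. By Step 2, at least a quarter of these replacements lead to patient states. The flows into and out of the patient set are equal. Therefore the total delivery rate satisfies $D\le500N\gamma F^1$.

For both laws of $Z$ and every fixed $G$,
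$$\int_0^Gt\,\mathbb P(Z>t)\,dt\le3\gamma^{-2}\,\mathbb P(Z<G).$$
So the average AoII is at most $3D/\gamma^2$, and the sampling rate is at most $\kappa D$. Since $\lambda\le1/(2\gamma^2)$, the Lagrangian cost is at most
$$1750\,\kappa N\,\Psi(\gamma)\le5250\,\kappa N\,J^*(\lambda).$$

*Step 4: deterministic thresholds.* Successive synchronizations at a given value $j$ are renewal epochs, and the threshold $\tau_j$ is drawn once per cycle. The average cost is thus a ratio $\mathbb E\,C_j(\tau_j)/\mathbb E\,L_j(\tau_j)$, where $C_j$ and $L_j$ are the conditional mean cost and length of a cycle. Some fixed finite value of $\tau_j$ has a ratio no larger than this. Fixing the thresholds one at a time gives a relaxed policy with the same bound. ∎
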